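# Optimal windows and a lower bound for polynomial volume estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S\subset\mathbb R^d$, $d\ge2$, be a compact set whose parallel volume $V(r)$ is a polynomial on $[0,R)$. Its coefficients, which include the volume and the boundary measure of $S$, can be estimated by fitting a polynomial to the parallel volume $V_n(r)$ of a random sample. We find the best worst-case rates of this method for supports of positive reach and standard sampling distributions.

The main result is a lower bound for all measurable functions of $V_n(r_1),\dots,V_n(r_N)$. Here $N$ is fixed, and the radii are non-random, smaller than $R$, much larger than $(\log n/n)^{1/d}$, and have ratios bounded away from one. The bound already holds for boxes with an unknown density between $1/2$ and $3$. Polynomial fitting on a suitable window attains it. For the volume, the optimal rate with fixed radii is $n^{-2/(2d-1)}$. For $d\ge3$ it improves to $n^{-2(d+3)/(d^2+5d+2)}$ if the radii shrink at the right speed, and no further. This is slower than the rate of the convex hull on convex supports.

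*Keywords:* Set estimation; positive reach; parallel volume; minimax lower bound; smoothing parameter

## 1 Introduction

*The polynomial volume method*

Cuevas and Pateiro-López (2018) proposed estimating the volume and the boundary measure of a set without first estimating the set. One places a ball of radius $r$ around each sample point, records the volume of the union for $r$ in a window $[a,b]$, and fits a polynomial. They proved that the fitted coefficients are strongly consistent whenever the parallel volume of the set is a polynomial. They left the convergence rates open, and argued that $a$ and $b$ need no asymptotic tuning.

*Notation*

We write $\mu$ for Lebesgue measure, $\mathcal H^q$ for Hausdorff measure and $d_H$ for the Hausdorff distance. The closed ball is $B(x,r)$, and $B(A,r)=\{x:d(x,A)\le r\}$. The space of polynomials of degree at most $d$ is $\Pi_d$. The letters $c,C$ denote positive constants, independent of $n$, which may change from line to line.

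Let $\mathcal X_n$ be an iid sample of size $n$ from a distribution $P$ with compact support $S\subset\mathbb R^d$, $d\ge2$. Put $V(r)=\mu(B(S,r))$ and $V_n(r)=\mu(B(\mathcal X_n,r))$. The polynomial volume assumption reads

$$V(r)=\theta_0+\theta_1r+\dots+\theta_dr^d,\qquad 0\le r<R.\tag{1}$$

Thus $\theta_0=\mu(S)$, and $\theta_1=L(S)$ is the one-sided Minkowski content.

*The question*

The method can be varied in many ways. One may move the window, change the norm, interpolate, enlarge the balls as in Devroye and Wise (1980), or add correction terms to the fit. Once computed on a grid, all these variants are functions of finitely many values of $V_n$. We ask how accurate any such function can be.

*Earlier work*

Under (1) and standardness, Cholaquidis, Cuevas and Moreno (2024) proved the almost sure rate $(\log n/n)^{1/d}$ for all coefficients. It comes from bounding the error by a multiple of $d_H(\mathcal X_n,S)$; see also Cholaquidis (2026). Cohen-Steiner and Commaret (2024) obtain bounds linear in the Hausdorff distance for different estimators, based on persistent homology. Hug, Kiderlen and Svane (2017) and Hug, Klatt and Pabst (2025) use related polynomial fits to estimate Minkowski tensors.

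Faster rates are known for other estimators under stronger shape assumptions. For smooth convex bodies, the convex hull estimates the intrinsic volumes at rate $n^{-2/(d+1)}$ (Bárány, 1992). For uniform samples, the minimax rate for the volume is $n^{-(d+3)/(2d+2)}$ under convexity (Baldin and Reiß, 2016) or a two-sided rolling condition (Arias-Castro, Pateiro-López and Rodríguez-Casal, 2019). These lower bounds concern the full sample. We know of none that measures the cost of keeping only values of $V_n$.

*Summary of the results*

We consider standard distributions on sets of positive reach, and radii restricted as in the abstract. Theorem 1 bounds the expected error of polynomial fitting in terms of the scale of the window. Theorem 2 gives the lower bound. Corollary 1 deduces the optimal rate for each of $\theta_0,\dots,\theta_{d-1}$. Table 1 shows the first cases.

| $d$ | Target | Earlier bound (up to logarithms) | Fixed radii | Best radii | Best scale |
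|---|---|---|---|---|---|
| 2 | $\mu(S)$ | 1/2 | 2/3 | 2/3 | constant |
| 2 | $L(S)$ | 1/2 | 1/2 | 1/2 | constant |
| 3 | $\mu(S)$ | 1/3 | 2/5 | 6/13 | $n^{-1/13}$ |
| 3 | $L(S)$ | 1/3 | 2/5 | 2/5 | constant |
| 4 | $\mu(S)$ | 1/4 | 2/7 | 7/19 | $n^{-1/19}$ |
| 4 | $L(S)$ | 1/4 | 2/7 | 8/25 | $n^{-1/25}$ |

Table 1: Exponents $\gamma$ in the rate $n^{-\gamma}$. Those for fixed and best radii are exact, for the model and designs of Section 2.

## 2 The model, and the geometry behind the rates

The reach of $S$ is at least $R$ if every point at distance less than $R$ from $S$ has a unique nearest point in $S$. This implies (1) (Federer, 1959, Th. 5.6).

**Definition 1.** *The class $\mathcal P$ consists of the distributions $P$ whose support $S$ lies in $B(0,R_0)$, has reach at least $R$, and satisfies the standardness condition*

$$P(B(x,t))\ge\delta t^d,\qquad x\in S,\ 0<t\le R.\tag{2}$$

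*The class $\mathcal K$ consists of the distributions with a density between $1/2$ and $3$ on a convex polytope $S$ such that $[0,1/2]^d\subset S\subset[0,2]^d$.*

We fix $R$, $R_0\ge2\sqrt d$, and $\delta>0$ small enough that $\mathcal K\subset\mathcal P$. Upper bounds will be uniform over $\mathcal P$. Lower bounds will use only $\mathcal K$.

**Definition 2.** *Let $0<a<b<R$. A fitting rule is a measurable map $T:C[a,b]\to\Pi_d$ such that $\|Tf-p\|_\infty\le C\|f-p\|_\infty$ for all $f\in C[a,b]$ and $p\in\Pi_d$. Its estimators at scale $h\in(0,1]$ are defined by*

$$T\big(V_n(h\,\cdot)\big)(\lambda)=\sum_{k=0}^d\hat\theta_k(h\lambda)^k .$$

Interpolation at $d+1$ fixed nodes is a fitting rule. So is best approximation in $L_p$, $1<p\le\infty$, on $[a,b]$ or on a fixed grid of at least $d+1$ points, because all norms on $\Pi_d$ are equivalent. The case $h=1$ gives the estimators of Cuevas and Pateiro-López (2018).

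**Definition 3.** *A design consists of non-random radii $0<r_1<\dots<r_N<R$, which may depend on $n$, with $N$ fixed. It is admissible if $nr_1^d/\log n\to\infty$ and the ratios $r_{j+1}/r_j$ are bounded away from one.*

The condition on $r_1$ is the usual one ensuring that the balls cover $S$. All rates will be expressed through

$$t_m(r)=r\,(nr^d)^{-2/(d+m)},\qquad \Gamma_n(r)=\max_{1\le m\le d-1}r^{m-1}t_m(r).$$

For $m<d$, $t_m(r)$ is a negative power of $r$. If $nr^d\ge1$, it is non-decreasing in $m$. It satisfies

$$n\,t^m(rt)^{(d-m)/2}=\big(t/t_m(r)\big)^{(d+m)/2}.\tag{3}$$

These quantities have an informal meaning. A ball of radius $r$ that penetrates a polytope to depth $t$, at a face of codimension $m$, cuts off a volume of order $t^m(rt)^{(d-m)/2}$. By (3), it first meets the sample at a depth of order $t_m(r)$. The parallel surface over that face has area of order $r^{m-1}$, so the face contributes about $r^{m-1}t_m(r)$ to $V(r)-V_n(r)$.

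Vertices contribute about $r^{d-1}n^{-1/d}$. For fixed $r$ this is the largest term. But it is a monomial in $r$, so it should disturb only $\theta_{d-1}$. This is why $m=d$ is omitted from $\Gamma_n$.

## 3 Convergence rates of polynomial fitting

By a change of scale, we take $R=2$ in this section. We fix $0<a<b<2$ and a sequence $h=h_n\in(0,1]$ with $nh^d/\log n\to\infty$. Statements hold for large $n$, uniformly in $P\in\mathcal P$. We abbreviate $t_m=t_m(h)$.

### 3.1 Two auxiliary results

Let $\rho(x)=d(x,S)$. For $0<\rho(x)<2$, let $\xi(x)$ be the nearest point of $S$ and $\nu(x)=(x-\xi(x))/\rho(x)$. We use the following facts (Federer, 1959, Th. 4.8).

* The map $\xi$ is Lipschitz on $B(S,r)$, $r<2$, with constant $2/(2-r)$, and $\nabla\rho=\nu$.
* The open ball of radius $2$ centred at $\xi(x)+2\nu(x)$ misses $S$. Equivalently,

$$\langle y-\xi(x),\nu(x)\rangle\le\|y-\xi(x)\|^2/4,\qquad y\in S.\tag{4}$$

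Also, $\xi$ is the gradient of the convex function $\sup_{y\in S}(\langle x,y\rangle-\|y\|^2/2)$. Hence it is monotone, and $D\xi$ is symmetric and positive semidefinite almost everywhere.

The set $\Sigma=\{\rho=1\}$ is a $C^{1,1}$ hypersurface. For $z\in\Sigma$ put $z_s=sz+(1-s)\xi(z)$. The map $(z,s)\mapsto z_s$ is a locally bi-Lipschitz bijection from $\Sigma\times(0,2)$ onto $\{0<\rho<2\}$, with $\rho(z_s)=s$ and $\xi(z_s)=\xi(z)$.

Let $\alpha_1(z),\dots,\alpha_{d-1}(z)\in[0,2]$ be the eigenvalues of $D\xi(z)$ on the tangent space of $\Sigma$. They exist for almost every $z$. The Jacobian of the parametrization is

$$J(z,s)=\prod_{i=1}^{d-1}\big(s+(1-s)\alpha_i\big).$$

By the chain rule, $D\xi(z_s)$ has eigenvalues $0$ and $\alpha_i/(s+(1-s)\alpha_i)$. Since $J\ge2^{1-d}$ for $1/2\le s\le1$, we have $\mathcal H^{d-1}(\Sigma)\le C$. Since $b<2$,

$$c(h+\alpha_i)\le s+(1-s)\alpha_i\le C(h+\alpha_i),\qquad ah/8\le s\le bh.\tag{5}$$

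Define, as functions constant along each ray $s\mapsto z_s$,

$$m(z)=1+\#\{i:\alpha_i<h\},\qquad \beta(z)=\min\{1,\max_i\alpha_i/h\}.$$

The integer $m(z)$ plays the part of the codimension of a face. Note that $\beta=1$ wherever $m<d$.

Finally, let $\Delta(x)=d(x,\mathcal X_n)-\rho(x)$. Then $0\le\Delta(x)\le d(\xi(x),\mathcal X_n)$. The function $s\mapsto\Delta(z_s)$ is non-increasing, because distance functions are 1-Lipschitz.

**Lemma 1.** *Let $A=\{ah/4\le\rho\le ah/2\}$. Then*

$$\mathbb E\int_A\beta\,\min\{\Delta,h\}\,d\mu\le Ch\,\Gamma_n(h).$$

*Proof.* Fix $t\in(0,h]$. Put $\kappa=\sqrt{h/t}$ and $g=\det(\mathrm{Id}+\kappa D\xi)$. Tile $\mathbb R^d$ by cubes of diameter $w=c_1\sqrt{ht}$, and keep those that meet $A$. If $c_1\le a/8$, they lie in $A^+=\{ah/8\le\rho\le ah\}$. Write $\bar g_Q$ and $\bar\beta_Q$ for averages over a cube $Q$. We first show that

$$P\big(B(x,\rho(x)+t)\big)\ge ct^d\,\bar g_Q,\qquad x\in Q\cap A.\tag{6}$$

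For $x'\in Q$, the inequality $\|x'-\xi(x')\|\le\|x'-\xi(x)\|$ gives

$$\|x-\xi(x')\|^2-\rho(x)^2\le2\langle x-x',\xi(x)-\xi(x')\rangle\le Cw^2 .$$

So, if $c_1$ is small, $B(\xi(x'),t/2)\subset B(x,\rho(x)+t)$.

For $y\in\mathbb R^d$, let $Q_y=\{x'\in Q:\|\xi(x')-y\|\le t/2\}$. As in Minty (1962), monotonicity makes the map $\mathrm{Id}+\kappa\xi$ injective. It sends $Q_y$ to a set of diameter at most $w+\kappa t\le Cw$. The area formula gives $\int_{Q_y}g\le C\mu(Q)$. By (2) and Fubini's theorem,

$$\delta(t/2)^d\int_Qg\le\int_Qg(x')P\big(B(\xi(x'),t/2)\big)dx'=\int_{B(x,\rho(x)+t)}\Big(\int_{Q_y}g\Big)P(dy).$$

This proves (6). Consequently $\mathbb P(\Delta(x)>t)\le\exp(-cnt^d\bar g_Q)$.

By (5), $g\ge c\kappa^{d-m(\cdot)}$ and $g\ge c\kappa\beta$ almost everywhere on $A^+$. Also, $\mu(A^+\cap\{m(\cdot)=m\})\le Ch^m$. Assign to each cube a type $m\in\{1,\dots,d\}$ such that $m(\cdot)=m$ on at least a fraction $1/d$ of it. The cubes of type $m$ then have total volume at most $Ch^m$.

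A cube of type $m<d$ has $\bar g_Q\ge c\kappa^{d-m}$. For a cube of type $d$ we use

$$\int_{Q\cap A}\beta\,\mathbb P(\Delta>t)\,d\mu\le\mu(Q)\,\bar\beta_Q\,e^{-cnt^d\kappa\bar\beta_Q}\le C\mu(Q)\min\{1,(nt^d\kappa)^{-1}\}.$$

Summing over the cubes and using (3),

$$\int_A\beta\,\mathbb P(\Delta>t)\,d\mu\le C\sum_{m=1}^{d-1}h^me^{-c(t/t_m)^{(d+m)/2}}+Ch^d\min\{1,(t_{d-1}/t)^{d-1/2}\}.$$

Since $d-1/2>1$, the integral over $t\in(0,h]$ is at most $C\sum_{m<d}h^mt_m$. □

The second lemma will show that the rays with $m=d$ contribute almost exactly a multiple of $r^{d-1}$.

**Lemma 2.** *Let $\rho(x)=bh$, and let $X$ be a point of $\mathcal X_n$ nearest to $x$. Then $\mathbb E\|X-\xi(x)\|^2\le Ch\,t_{d-1}$.*

*Proof.* Write $y=\xi(x)$ and $\rho=bh$. We prove that

$$\mathbb P(\|X-y\|\ge u)\le\exp\big(-cn\,u^{2d-1}h^{1-d}\big),\qquad 0<u\le h.\tag{7}$$

The lemma follows by integration, since $\|X-y\|\le2R_0$ and $e^{-cnh^d}$ is smaller than any power of $1/n$.

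We may assume that $S$ has points at distance at least $u$ from $y$. Let $y'$ be one of them nearest to $x$. Put $\|x-y'\|=\rho+t$ and $v=\|y'-y\|\ge u$, so that $t>0$. If $\|X-y\|\ge u$, the open ball $O$ with centre $x$ and radius $\rho+t$ contains no sample point. It is therefore enough to show that $P(O)\ge cu^{2d-1}h^{1-d}$.

Let $c_0$ be a small constant. If $t\ge c_0h$, the claim follows from $B(y,c_0h/2)\subset O$. Suppose $t<c_0h$. By (4), $(\rho+t)^2\ge\rho^2+(1-\rho/2)v^2$. Hence $v^2\le Cht$, and $v\le1$ if $c_0$ is small.

Let $y_\lambda=y+\lambda(y'-y)$ for $0\le\lambda\le1$. If $y_\lambda\notin S$, both $y$ and $y'$ are at distance at least $2$ from $\xi(y_\lambda)+2\nu(y_\lambda)$. Hence $(2-\rho(y_\lambda))^2\ge4-\lambda(1-\lambda)v^2$. In all cases,

$$\rho(y_\lambda)\le\lambda v^2/2\le\min\{C\lambda t,\ \lambda v/2\}.$$

Moreover $\|x-y_\lambda\|\le\rho+\lambda t$. So, for a small constant $\lambda_0$, the arc $\{\xi(y_\lambda):0\le\lambda\le\lambda_0\}$ lies in $S\cap B(x,\rho+t/2)$. Its endpoints are at least $\lambda_0v/2$ apart.

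The arc therefore contains at least $\lambda_0v/(2t)$ points at mutual distance at least $t$. The balls of radius $t/3$ around them are disjoint and lie in $O$. By (2),

$$P(O)\ge cvt^{d-1}\ge cv^{2d-1}h^{1-d}.\qquad\square$$

### 3.2 The upper bound

**Theorem 1.** *Let $h\in(0,1]$ satisfy $nh^d/\log n\to\infty$. For large $n$, uniformly in $P\in\mathcal P$:*

*(a) There is a random variable $Z\ge0$ with $\mathbb EZ\le Cn^{-1/d}$ such that*

$$\mathbb E\sup_{ah\le r\le bh}\big|V(r)-V_n(r)-Zr^{d-1}\big|\le C\,\Gamma_n(h).$$

*(b) The estimators of any fitting rule at scale $h$ satisfy*

$$\mathbb E|\hat\theta_k-\theta_k|\le Ch^{-k}\Gamma_n(h),\qquad k\ne d-1.$$

*For $k=d-1$ the same holds with $Cn^{-1/d}$ added to the right-hand side.*

*Proof.* (a) Let $Z=\int_{\{m(z)=d\}}\Delta(z_{bh})\,\mathcal H^{d-1}(dz)$. By (2), $\mathbb E\,d(y,\mathcal X_n)\le Cn^{-1/d}$ for $y\in S$. This gives the bound on $\mathbb EZ$.

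A covering argument gives $\mathbb P(d_H(\mathcal X_n,S)>ah/2)\le Ch^{-d}e^{-cnh^d}$. This is negligible, since the supremum in (a) is bounded and $\Gamma_n(h)\ge n^{-2/(d+1)}$. We therefore work on the event $d_H(\mathcal X_n,S)\le ah/2$, where $\Delta\le ah/2\le h$.

For $r\in[ah,bh]$,

$$V(r)-V_n(r)=\int_\Sigma\int_{I_z}J(z,s)\,ds\,\mathcal H^{d-1}(dz),$$

where $I_z=\{s\in(ah/2,r]:s+\Delta(z_s)>r\}$. Take any $\sigma\in[ah/4,ah/2]$. Since $\Delta$ is non-increasing along rays,

$$(r-\Delta(z_{bh}),r]\subset I_z\subset(r-\Delta(z_\sigma),r].\tag{8}$$

If $m(z)<d$, then (5) and (8) bound the inner integral by $CJ(z,\sigma)\beta(z)\Delta(z_\sigma)$.

Now let $m(z)=d$. Let $X$ be a sample point nearest to $z_{bh}$, and put $y=\xi(z)$ and $\ell(z)=\|X-y\|$. Then $\Delta(z_\sigma)\le\ell(z)$. Moreover,

$$\Delta(z_{bh})\ge\langle y-X,\nu(z)\rangle,\qquad \Delta(z_\sigma)\le\frac{\|z_\sigma-X\|^2-\sigma^2}{2\sigma}=\langle y-X,\nu(z)\rangle+\frac{\ell(z)^2}{2\sigma}.$$

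So the lengths of the two intervals in (8) differ by at most $C\ell(z)^2/h$. All the $\alpha_i$ are at most $h\beta(z)\le h$. Therefore

$$|J(z,s)-r^{d-1}|\le Ch^{d-2}\big(h\beta(z)+\ell(z)\big),\qquad s\in I_z.$$

Using also $J(z,\sigma)\ge ch^{d-1}$, we obtain

$$\Big|\int_{I_z}J(z,s)\,ds-r^{d-1}\Delta(z_{bh})\Big|\le CJ(z,\sigma)\beta(z)\Delta(z_\sigma)+Ch^{d-2}\ell(z)^2 .$$

These bounds do not depend on $r$. Integrating over $z$ and averaging over $\sigma$, we see that the supremum in (a) is at most

$$Ch^{-1}\int_A\beta\Delta\,d\mu+Ch^{d-2}\int_\Sigma\ell^2\,d\mathcal H^{d-1}.$$

Lemmas 1 and 2 bound its expectation by $C\Gamma_n(h)+Ch^{d-1}t_{d-1}\le C\Gamma_n(h)$.

(b) Apply Definition 2 with $p(\lambda)=V(h\lambda)-Z(h\lambda)^{d-1}$. Then use (a) and the equivalence of norms on $\Pi_d$. □

## 4 A lower bound for estimators based on the empirical volume

Given an admissible design and $0\le k\le d-1$, let

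$$\mathcal R_{n,k}=\inf_\Phi\ \sup_{P\in\mathcal K}\ \mathbb E\big|\Phi(V_n(r_1),\dots,V_n(r_N))-\theta_k\big|,$$

where $\Phi$ ranges over all measurable functions on $\mathbb R^N$.

We compare two mixtures, following Le Cam's method (see Tsybakov, 2009, Ch. 2). The full sample may distinguish them easily, so the usual bounds on divergences are of no use. Matching the means of the $V_n(r_j)$ is not enough either, since $\Phi$ need not be continuous.

Instead, we add extra mass in $N$ thin prisms near the faces of a box. By changing their depths we can move the vector $(V_n(r_j))_j$ in every direction, with the rest of the sample held fixed. Random depths then conceal a small change in the box.

### 4.1 The construction

*Scales.* We work along a subsequence on which all ratios $r_j/r_i$ converge in $[0,\infty]$. Write $i\sim j$ if the limit is positive and finite. Let $h_i$ be the smallest radius in the class of $i$, and let $\lambda_i=\lim r_i/h_i$. By admissibility, the $\lambda_i$ in one class are distinct.

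Along a further subsequence there are fixed integers $m_i\in\{1,\dots,d-1\}$, constant on each class, such that

$$\Gamma_n(h_i)=h_i^{m_i-1}\,t^{(i)},\qquad\text{where } t^{(i)}=t_{m_i}(h_i).$$

Note that $t^{(i)}\le t_{m_i}(r_1)=o(r_1)$, and that $\Gamma_n(r_i)$ has the same order as $\Gamma_n(h_i)$.

*The first family.* Let $S=\prod_{l=1}^d[0,L_l]$, where the $L_l\in(0.9,1.1)$ are distinct and have product one. Take disjoint closed intervals $I_1,\dots,I_N\subset(1/8,1/4)$ of a common length $l_0>0$. Define the prisms

$$T_i(s)=I_i^{\,d-m_i}\times\big[st^{(i)},(s+1)t^{(i)}\big]^{m_i}.$$

Thus $T_i(s)=T_i(0)+st^{(i)}e_i$, where $e_i=(0,\dots,0,1,\dots,1)$ has $m_i$ ones. Their volumes $p_i$ tend to zero.

The parameter $\mathbf s=(s_1,\dots,s_N)$ will range over a fixed compact subset of $(0,\infty)^N$. For large $n$, the prisms $T_i(s_i)$ lie in $S$ and their mutual distances are bounded away from zero. Let $P_{\mathbf s}$ have density

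$$1-\sum_ip_i+\sum_i\mathbf 1_{T_i(s_i)}\quad\text{on }S.$$

We realize all these distributions on one probability space. Each observation is, with probability $p_i$, a uniform point of $T_i(0)$ translated by $s_it^{(i)}e_i$. Otherwise it is a uniform point of $S$. Let $\mathcal M_i(s_i)$ be the set of observations of the $i$-th kind, and $\mathcal Y$ the set of the remaining ones. The set $\mathcal Y$ does not depend on $\mathbf s$.

*The second family.* Let $\tau=\tau_n\to0$ be positive. For a box, $\theta_j$ is a fixed positive multiple of the elementary symmetric function of degree $d-j$ of the sides. Since the $L_l$ are distinct, the map from the sides to $(\theta_0,\dots,\theta_{d-1})$ is a local diffeomorphism. So there is a box $\tilde S=\prod_l[0,\tilde L_l]$, with $\tilde L_l=L_l+O(\tau)$, whose volume function is

$$\tilde V(r)=V(r)+\tau r^k.\tag{9}$$

Let $\Psi:S\to\tilde S$ be continuous and act on each coordinate separately. Its $l$-th component is the identity on $[0,1/2]$, affine on $[1/2,1/2+\sqrt\tau]$, and the translation by $\tilde L_l-L_l$ on the rest of $[0,L_l]$. Its Jacobian is $1+O(\sqrt\tau)$.

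Let $\tilde P_{\mathbf s}$ be the image of $P_{\mathbf s}$ under $\Psi$. For large $n$, both families lie in $\mathcal K$. A sample from $\tilde P_{\mathbf s}$ consists of $\tilde{\mathcal Y}=\Psi(\mathcal Y)$ and the same sets $\mathcal M_i(s_i)$. Write $V_n(r;\mathbf s)$ and $\tilde V_n(r;\mathbf s)$ for the two empirical volumes.

*Uncovered points.* From now on $r\in[r_1,R)$, and $\rho,\xi$ refer to the box $S$. Call $x$ *uncovered* if $x\in B(S,r)\setminus B(\mathcal Y,r)$, and similarly for $\tilde S$ and $\tilde{\mathcal Y}$.

Let $\varepsilon=C(\log n/n)^{1/d}$, so that $\varepsilon=o(r_1)$. If $C$ is large, the event

$$\mathcal G=\{d_H(\mathcal Y,S)\le\varepsilon,\ d_H(\tilde{\mathcal Y},\tilde S)\le\varepsilon\}$$

has probability tending to one. By convexity, $\|x-y\|^2\ge\rho(x)^2+\|y-\xi(x)\|^2$ for $y\in S$. So, on $\mathcal G$, every uncovered point satisfies

$$\rho(x)>r-\varepsilon,\qquad S\cap B(x,r)\subset B(\xi(x),\eta),\qquad\text{where }\eta=\sqrt{2r\varepsilon}=o(r).\tag{10}$$

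The same holds for $\tilde S$. Finally, define the volume gained from the $i$-th prism by

$$G_i(r,s)=\mu(A_i(r,s)),\qquad A_i(r,s)=B(\mathcal M_i(s),r)\setminus B(\mathcal Y,r).$$

### 4.2 Three auxiliary results

**Lemma 3.** *Let $F$ be a relatively open face of $S$ of codimension $m\in\{1,\dots,d-1\}$.*

*(a) Suppose that $y\in F$, that $x-y$ is orthogonal to $F$, and that $\|x-y\|=r-t$ with $0<t\le r$. Then*

$$\mathbb P(\mathcal Y\cap B(x,r)=\emptyset)\le\exp\big(-c(t/t_m(r))^{(d+m)/2}\big).$$

*(b) Let $W\subset F$ be a Borel set and $u\ge0$. The uncovered points with $\xi(x)\in W$ and $\rho(x)\le r-u$ have expected volume at most*

$$C\,\mathcal H^{d-m}(W)\,\Gamma_n(r)\,e^{-cu/t_m(r)}.$$

*Both statements also hold for $\tilde S$ and $\tilde{\mathcal Y}$.*

*Proof.* (a) Consider the points of $S$ that differ from $y$ by at most $ct$ in each coordinate normal to $F$, and by at most $c\sqrt{rt}$ in the others. For small $c$, their squared distance to $x$ is at most $(r-t/2)^2+rt/2\le r^2$. They fill a volume of at least $ct^m(rt)^{(d-m)/2}$. Now use (3).

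(b) The set $\{\xi\in W,\ \rho=r-t\}$ has surface measure at most $C\mathcal H^{d-m}(W)r^{m-1}$. Integrate (a) over $t\ge u$. □

Part (b) of the next lemma adapts the shadow systems of Rogers and Shephard (1958) to unions of balls.

**Lemma 4.** *For large $n$, the following hold on $\mathcal G$ over the range of the parameters.*

*(a) There are random variables $U(r)$ and $\tilde U(r)$, not depending on $\mathbf s$, such that*

$$V_n(r;\mathbf s)=V(r)-U(r)+\sum_iG_i(r,s_i),\qquad \tilde V_n(r;\mathbf s)=\tilde V(r)-\tilde U(r)+\sum_iG_i(r,s_i).$$

*They satisfy $\mathbb E\big[|U(r)-\tilde U(r)|\mathbf 1_{\mathcal G}\big]=o(\Gamma_n(r))$.*

*(b) The function $s\mapsto G_i(r,s)$ is convex, with Lipschitz constant at most $Cr^{m_i-1}t^{(i)}$.*

*Proof.* (a) Let $U(r)$ and $\tilde U(r)$ be the volumes of the two sets of uncovered points. If $x\in A_i(r,s_i)$, then $\xi(x)$ is within $\eta$ of $T_i(s_i)$, by (10). So the sets $A_i$ are disjoint, which gives the first identity.

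In $[0,1/2]^d$ the two boxes coincide, and so do $\mathcal Y$ and $\tilde{\mathcal Y}$. By (10), the sets $A_i$ are therefore unchanged when $\mathcal Y$ is replaced by $\tilde{\mathcal Y}$. This gives the second identity.

Let $W$ be the set of points of $S$ within $\eta$ of one of the slabs $\{1/2\le x_l\le1/2+\sqrt\tau\}$. Define $\tilde W\subset\tilde S$ in the same way from the images of the slabs. On the $\eta$-neighbourhood in $S$ of each component of $S\setminus W$, the map $\Psi$ is a translation. By (10), these translations carry the uncovered points projecting outside $W$ onto the uncovered points projecting outside $\tilde W$.

The sets $W$ and $\tilde W$ contain no vertex, and they meet every other face in a set of measure $o(1)$. Lemma 3(b), with $u=0$, shows that the remaining uncovered points have expected volume $o(\Gamma_n(r))$.

(b) Write $m=m_i$, $t=t^{(i)}$ and $e=e_i$. Let $x\in A_i(r,s)$. Since $\xi(x)$ is within $\eta$ of the prism, the first $d-m$ coordinates of $x-\xi(x)$ vanish and the last $m$ are non-positive. Hence

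$$\langle x,e\rangle\le\langle\xi(x),e\rangle-\rho(x)\le C(t+\eta)-(r-\varepsilon)<0 .$$

So $A_i(r,s)$ lies in the half-space $\{\langle x,e\rangle<0\}$, while every sample point $p$ has $\langle p,e\rangle\ge0$.

For $w\in e^\perp$, consider the ray from $w$ in direction $-e$. The ball $B(p,r)$ meets it in an initial segment of length

$$f_p(w)=\Big(\sqrt{(r^2-\|w-p^\perp\|^2)_+}-\langle p,e\rangle/\|e\|\Big)_+,$$

where $p^\perp$ is the projection of $p$ on $e^\perp$. Therefore

$$G_i(r,s)=\int_{e^\perp}\Big(\max_{p\in\mathcal M_i(s)}f_p(w)-\max_{p\in\mathcal Y}f_p(w)\Big)_+dw,$$

with an empty maximum equal to zero. As $s$ varies, each $p\in\mathcal M_i(s)$ moves parallel to $e$ at speed $t\sqrt m$. So the integrand is convex and $t\sqrt m$-Lipschitz in $s$. It vanishes unless $w$ is within $r$ of the projection of the prism, and such $w$ form a set of measure at most $Cr^{m-1}$. □

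We now find the limit of the gains. The parabolic rescaling in the proof is familiar from random convex hulls; see Schreiber and Yukich (2008).

**Lemma 5.** *Let $r/h_i\to\lambda\in[0,\infty]$, and fix $s,s'>0$.*

*(a) If $\lambda\in\{0,\infty\}$, then $G_i(r,s)-G_i(r,s')=o_P(\Gamma_n(r))$.*

*(b) If $0<\lambda<\infty$, then $G_i(r,s)/\Gamma_n(h_i)$ converges in probability to a constant $F_{m_i}(\lambda,s)>0$.*

*(c) For $m=m_i$, the function $F_m(\lambda,\cdot)$ is convex and tends to zero at infinity. For $\lambda<\lambda'$ in a compact subset of $(0,\infty)$, and $s\ge1$,*

$$F_m(\lambda',s)\le Ce^{-c(\lambda'-\lambda)s}F_m(\lambda,s).\tag{11}$$

*Proof.* Write $m=m_i$, $q=d-m\ge1$, $h=h_i$ and $t=t^{(i)}$.

(a) If $\lambda=0$, then $t=o(t_m(r))$, and the Lipschitz bound of Lemma 4(b) suffices.

Let $\lambda=\infty$, so that $t_m(r)=o(t)$. Each $p\in T_i(s)$ satisfies $B(p,st)\subset S$. So, on $\mathcal G$, every $x\in A_i(r,s)$ has $\rho(x)\le r-st$. It also projects on a face of codimension $m'\le m$. Since $t_{m'}(r)\le t_m(r)$, Lemma 3(b) gives $G_i(r,s)=o_P(\Gamma_n(r))$.

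(b) Write $x=(y,z)\in\mathbb R^q\times\mathbb R^m$, and let $E_x$ be the event $\{x\in A_i(r,s)\}$. Put $z=-(r-tv)u$, where $u\in\mathbb R^m$ is a unit vector and $v<r/t$. The event $E_x$ requires $v\ge-\sqrt m(s+1)$. On $\mathcal G$ it also requires $y\in(0,1/3)^q$. So, on $\mathcal G$, the ratio $G_i(r,s)/\Gamma_n(h)$ equals

$$H_n=\iiint\mathbf 1_{E_x}\Big(\frac{r-tv}h\Big)^{m-1}dy\,du\,dv,$$

taken over these ranges. Here $du$ is surface measure, or counting measure if $m=1$.

Fix $(y,u,v)$. Suppose first that $u$ has a negative coordinate. Moving $(y,0)$ by a small multiple of $r$ in the corresponding positive direction gives a point of $S$ within $(1-c)r$ of $x$, where $c=c(u)>0$. Hence $n\mu(S\cap B(x,r))\to\infty$ and $\mathbb P(E_x)\to0$.

Suppose next that all coordinates of $u$ are positive. Parametrize the points of $S$ as $(y+\sqrt{ht}\,y',tz')$, with $z'\in[0,\infty)^m$. By (3), this change of variables has Jacobian $1/n$. Such a point lies in $B(x,r)$ if and only if

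$$\|y'\|^2+\frac th\|z'\|^2+2\,\frac{r-tv}h\langle u,z'\rangle\le\frac{2r}hv-\frac thv^2 .$$

These regions are bounded uniformly in $n$. They converge in measure to $\{\|y'\|^2\le2\lambda(v-\langle u,z'\rangle)\}$. Let

$$\Lambda(u,v)=\mu\big\{(y',z')\in\mathbb R^q\times[0,\infty)^m:\|y'\|^2+2\langle u,z'\rangle\le2v\big\},$$

and define $\Lambda_s(u,v)$ in the same way with $z'\in[s,s+1]^m$. For almost every $y$,

$$n\mu(S\cap B(x,r))\to\lambda^{q/2}\Lambda,\qquad n\mu(T_i(s)\cap B(x,r))\to\lambda^{q/2}\Lambda_s\mathbf 1_{I_i^q}(y).$$

The event $E_x$ says that $B(x,r)$ meets $\mathcal M_i(s)$ and misses $\mathcal Y$. The Poisson limit for multinomial counts gives

$$\mathbb P(E_x)\to\mathbf 1_{I_i^q}(y)\,e^{-\lambda^{q/2}\Lambda}\big(1-e^{-\lambda^{q/2}\Lambda_s}\big).$$

For two such triples with different $y$, the sets $S\cap B(x,r)$ are eventually disjoint. So $\mathbb P(E_x\cap E_{x'})$ converges, for almost every pair of triples, to the product of the two limits.

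By Lemma 3(a), $\mathbb P(E_x)\le\exp(-cv_+^{(d+m)/2})$. Also $\mathbb P(E_x\cap E_{x'})\le\sqrt{\mathbb P(E_x)\mathbb P(E_{x'})}$. Dominated convergence now gives $\mathbb EH_n\to F_m(\lambda,s)$ and $\mathbb EH_n^2\to F_m(\lambda,s)^2$, where

$$F_m(\lambda,s)=l_0^{\,q}\lambda^{m-1}\int_{u>0}\int_0^\infty e^{-\lambda^{q/2}\Lambda}\big(1-e^{-\lambda^{q/2}\Lambda_s}\big)\,dv\,du .$$

This proves (b).

(c) Convexity passes to the limit from Lemma 4(b). The integrand vanishes unless $v>s$. On that range $\Lambda\ge cv^{(d+m)/2}\ge cs$, for $s\ge1$. It follows that $F_m(\lambda,s)\to0$ as $s\to\infty$. Inequality (11) follows from the same bound on $\Lambda$, together with $1-e^{-Kx}\le K(1-e^{-x})$ for $K\ge1$ and $x\ge0$. □

### 4.3 The lower bound

**Theorem 2.** *For every admissible design and every $0\le k\le d-1$, there is $c>0$ such that, for large $n$,*

$$\mathcal R_{n,k}\ge c\,\min\Big\{1,\ \min_{1\le j\le N}r_j^{-k}\,\Gamma_n(r_j)\Big\}.$$

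*The bound remains valid if the supremum is restricted to members of $\mathcal K$ supported on boxes.*

*Proof.* Suppose that the bound fails for boxes, and let $\mathcal R_n$ be the corresponding risk. Along a subsequence we can then choose $\tau\to0$ such that

$$\mathcal R_n=o(\tau),\qquad \tau r_j^k=o(\Gamma_n(r_j))\quad\text{for all }j.\tag{12}$$

Pass to a further subsequence and apply the construction of Subsection 4.1.

*Choice of the depths.* Put $\varphi_{ji}=F_{m_j}(\lambda_j,\cdot)$ if $i\sim j$, and $\varphi_{ji}=0$ otherwise. By Lemma 5, for fixed $s,s'>0$,

$$\frac{G_i(r_j,s)-G_i(r_j,s')}{\Gamma_n(h_j)}\to\varphi_{ji}(s)-\varphi_{ji}(s')\quad\text{in probability}.\tag{13}$$

Consider the functions $F_m(\lambda_j,\cdot)$ for $j$ in one class. They are convex, so they are all differentiable outside a countable set. Suppose that a linear combination of their derivatives vanishes outside that set. The same combination of the functions is then constant, and the constant is zero by Lemma 5(c). Since the $\lambda_j$ are distinct, (11) forces every coefficient to be zero.

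The vectors of derivatives therefore span the whole space. So we can choose points of differentiability $s_1^*,\dots,s_N^*$ for which the block diagonal matrix $M=(\varphi_{ji}'(s_i^*))_{j,i}$ is invertible. Define

$$f(\mathbf s)=M^{-1}\Big(\frac{V_n(r_j;\mathbf s)}{\Gamma_n(h_j)}\Big)_{j=1}^N,$$

and define $\tilde f$ in the same way from $\tilde V_n$. This is an invertible, non-random transformation of the data. We may thus regard any estimator $\Phi$ as a function of $f$, or of $\tilde f$.

*The maps $f$ and $\tilde f$ are close to translations.* Use the maximum norm on $\mathbb R^N$. Fix $\kappa\in(0,1/2)$ such that $((1-2\kappa)/(1+\kappa))^N\ge1/2$.

The slopes of a convex function on $[s_i^*-\zeta,s_i^*+\zeta]$ lie between its difference quotients over the two adjacent intervals of length $\zeta$. For $\varphi_{ji}$, these quotients tend to $\varphi_{ji}'(s_i^*)$ as $\zeta\to0$. So, by (13) and Lemma 4, there is a fixed $\zeta>0$ for which the following holds with probability tending to one:

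(i) $f-\mathrm{Id}$ is $\kappa$-Lipschitz on the cube $Q=\mathbf s^*+[-\zeta,\zeta]^N\subset(0,\infty)^N$.

By (9), (12) and Lemma 4(a), with probability tending to one we also have:

(ii) $\tilde f-f$ is constant on $Q$, with norm at most $\kappa\zeta$.

*Overlap of the mixtures.* Fix an outcome satisfying (i) and (ii). If $\|w-f(\mathbf s^*)\|\le(1-\kappa)\zeta$, the map $\mathbf s\mapsto\mathbf s-f(\mathbf s)+w$ is a contraction of $Q$ into itself. Hence $w\in f(Q)$. The same argument applies to $\tilde f$. So both $f(Q)$ and $\tilde f(Q)$ contain the cube $Q_0$ with centre $f(\mathbf s^*)$ and half-side $(1-2\kappa)\zeta$.

Both maps are $(1+\kappa)$-Lipschitz, so they expand volume by a factor of at most $(1+\kappa)^N$. It follows that

$$\int_Q\Big(|\Phi(f(\mathbf s))-\theta_k|+|\Phi(\tilde f(\mathbf s))-\theta_k-\tau|\Big)d\mathbf s\ \ge\ (1+\kappa)^{-N}\int_{Q_0}\Big(|\Phi-\theta_k|+|\Phi-\theta_k-\tau|\Big)\ \ge\ \frac\tau2\,(2\zeta)^N .$$

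Here $\theta_k$ is the coefficient of $S$, and $\theta_k+\tau$ is that of $\tilde S$. Divide by the volume $(2\zeta)^N$ of $Q$ and take expectations. This gives $2\mathcal R_n\ge(1/2-o(1))\tau$, which contradicts (12). □

### 4.4 The optimal radii

Put $D_k=(d+k+1)(d+k+2)+2d$ and

$$\gamma_k=\frac{2(d+k+3)}{D_k}\quad(0\le k\le d-3),\qquad \gamma_{d-2}=\frac2{2d-1},\qquad \gamma_{d-1}=\frac1d .$$

**Corollary 1.** *Consider an admissible design, and let $0\le k\le d-1$.*

*(a) For large $n$, $\mathcal R_{n,k}\ge cn^{-\gamma_k}$. Every fitting rule has expected error $O(n^{-\gamma_k})$, uniformly over $\mathcal P$, if it is used at scale $h=n^{-2/D_k}$ for $k\le d-3$, and at scale $h=1$ for $k\ge d-2$.*

*(b) Let $k\le d-3$. If $\mathcal R_{n,k}=O(n^{-\gamma_k})$, then for large $n$ one of the radii lies between $cn^{-2/D_k}$ and $Cn^{-2/D_k}$.*

*(c) Let $k\le d-2$. If the radii are bounded away from zero, then $\mathcal R_{n,k}\ge cn^{-2/(2d-1)}$ for large $n$. Every fitting rule attains this rate with $h=1$.*

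*Proof.* The function $r^{-k}\Gamma_n(r)$ is the maximum, over $1\le m\le d-1$, of

$$r^{m-k}(nr^d)^{-2/(d+m)}.\tag{14}$$

If $r$ is bounded away from zero, this maximum has order $n^{-2/(2d-1)}$. Theorems 1 and 2 then give (c).

Let $k\le d-3$ and $h=n^{-2/D_k}$. Then $nh^d=h^{-(d+k+1)(d+k+2)/2}$. So at $r=h$ the terms with $m=k+1$ and $m=k+2$ both equal $h^{d+k+3}=n^{-\gamma_k}$. The logarithm of (14) is concave in $m$, so these two terms are the largest. Theorem 1 gives the upper bound.

The exponent of $r$ in (14) is negative for $m=k+1$ and positive for $m=k+2$. Hence, for some $c>0$ and all $r$,

$$r^{-k}\Gamma_n(r)\ge n^{-\gamma_k}\max\{(r/h)^c,(h/r)^c\}.$$

With Theorem 2, this gives the lower bound in (a), and also (b).

For $k=d-2$, the term with $m=d-1$ is at least $cn^{-2/(2d-1)}$ for all $r<R$. So (a) again follows from Theorems 1 and 2.

For $k=d-1$, the upper bound is Theorem 1 with $h=1$. The lower bound is a standard two-point argument, which applies even to the full sample. Compare the uniform distributions on $[0,1]^d$ and on $[0,1]^d\cap\{\sum_lx_l\le d-n^{-1/d}\}$. The removed corner has volume $1/(n\,d!)$, so the laws of the samples are at total variation distance at most $1/2$. For a convex body, $\theta_{d-1}$ is the integral of the support function over the unit sphere. Removing the corner lowers it by at least $cn^{-1/d}$. □

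Interpolation at the scales in (a) uses an admissible design. So $n^{-\gamma_k}$ is the exact optimal rate over admissible designs, both for $\mathcal P$ and for $\mathcal K$.

### 4.5 Two extensions

*Sets of reach zero.* Suppose that $S\subset B(0,R_0)$ satisfies (1) and (2), and is a union of a bounded number of compact sets of reach at least $R$. Two tangent balls in $\mathbb R^3$ are an example. Then Corollary 1(a) remains true for $k\le d-3$.

Indeed, $B(S,r)\setminus B(\mathcal X_n,r)$ is the union of the corresponding sets for the pieces. Lemma 1 uses only condition (2) at the points of the set. It therefore applies to each piece, with $\Delta$ replaced by its positive part. The right-hand inclusion in (8) also remains valid. It shows that the rays with $m=d$ contribute at most $Ch^{d-1}n^{-1/d}$ in expectation. Thus

$$\mathbb E\sup_{ah\le r\le bh}|V(r)-V_n(r)|\le C\big(\Gamma_n(h)+h^{d-1}n^{-1/d}\big).$$

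The extra term corresponds to $m=d$ in (14). By concavity, it is at most $\Gamma_n(h)$ when $h=n^{-2/D_k}$.

*Least squares on a whole interval.* Theorem 2 covers the minimum distance estimators computed on a fixed grid. For $k\le d-1$ and $h$ as in Theorem 1, the exact $L_2$ fit on $[ah,bh]$ also has worst-case error at least $ch^{-k}\Gamma_n(h)$ over $\mathcal K$.

To see this, argue along subsequences and use the construction with $N=1$ and $r_1=ah$. The estimator has the form

$$\hat\theta_k=r_1^{-k}\int_1^{b/a}w(\lambda)V_n(\lambda r_1)\,d\lambda,$$

where $w$ is a fixed non-zero polynomial. Put $\psi(s)=\int_1^{b/a}w(\lambda)F_{m_1}(\lambda,s)\,d\lambda$. This tends to zero as $s\to\infty$. It is non-zero for large $s$ by (11), because $w$ has constant sign just to the right of $1$. So we can choose $s,s'$ with $\psi(s)\ne\psi(s')$.

Take the difference between the estimates under $P_s$ and $P_{s'}$, and divide it by $r_1^{-k}\Gamma_n(r_1)$. By Lemmas 4 and 5(b) and bounded convergence, the result tends in probability to $\psi(s)-\psi(s')$. The two distributions have the same support, so the claim follows.

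## 5 Discussion

In the plane, Corollary 1 confirms, for sets of positive reach, the view of Cuevas and Pateiro-López (2018) that the window needs no tuning. Their simulations for the square (Table 11, rows (a)) agree with the exponents found here. From $n=500$ to $n=5000$, the mean errors for area and perimeter fall by factors $10^{0.67}$ and $10^{0.48}$. Our exponents are $2/3$ and $1/2$.

In higher dimensions the window is a smoothing parameter. It must shrink to give the best rate for the volume when $d\ge3$, and for the boundary measure when $d\ge4$. In the latter case the two quantities require different scales. The balance is between two sources of bias, coming from faces of consecutive codimensions.

Reducing the sample to a few values of $V_n$ has a cost that no further processing can recover. A sample from $P\in\mathcal K$ contains a uniform subsample whose size is of order $n$. The expected volume missed by the convex hull is therefore $O(n^{-2/(d+1)})$, uniformly over $\mathcal K$ (Groemer, 1974; Bárány and Larman, 1988). For every $d\ge3$, this is smaller than $n^{-\gamma_0}$ by a power of $n$.

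Since $\mathcal K$ contains only convex supports, the lower bound applies to the polynomial volume model however large the polynomial reach may be. It does not cover radii that are chosen from the data, grow in number, coalesce, or have order $(\log n/n)^{1/d}$ or less. Its proof also uses non-uniform densities. We do not know the corresponding optimal rates when the sampling distribution is known to be uniform.
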